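# Distributional Robustness with IPMs Generalizes If and Only If the Adversary Can Act One Sample at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally Robust Optimization (DRO) over a ball of any Integral Probability Metric (IPM) is a form of regularization. The ball is centered at the training data, but the robustness one wants is around the population. Separate arguments show that the first implies the second for Wasserstein, kernel and some $f$-divergence balls. We give a necessary and sufficient condition that covers every IPM, and indeed every convex uncertainty model. The robust risk generalizes, for all populations and bounded losses, if and only if every admissible shift can be imitated on a sample by moving and reweighting each point without looking at the others. The equivalence is polynomial in the sample size and does not depend on the domain. For bounded symmetric IPMs, $n^{1+\eta}$ samples replace $n$, for any $\eta>0$. We also obtain two results on the discriminator sets used in GANs. In the presence of a conditioning variable, the Wasserstein distances are the only bounded symmetric IPMs that generalize. For Hölder discriminators, the sample complexity is dimension-free up to smoothness one and exponential in the dimension for smoothness in $(1,2]$.

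## 1 Introduction

A model that will be deployed under distribution shift should have small loss on every distribution close to the population $P$. DRO formalizes this through the robust risk $R(h,P)=\sup_{Q\in B(P)}\int h\,dQ$, where $h$ is the loss of the model and $B(P)$ is an uncertainty set. Husain (2020) showed that when $B(P)$ is a ball of an arbitrary IPM, the robust risk is the ordinary risk plus a penalty. This gave a robustness interpretation to Lipschitz, kernel, variance and gradient penalties, and to the discriminator sets of many GANs.

In practice the identity is applied at the empirical distribution $P_n$. The interpretation is therefore only as good as the step from $P_n$ to $P$. That step can only err on the unsafe side, since concavity gives $\mathbb E R(h,P_n)\le R(h,P)$. For the Wasserstein distance the gap vanishes because a transport plan can be applied to each sample point. For the Maximum Mean Discrepancy (MMD) it vanishes because $P_n$ is close to $P$. For suitable $f$-divergences it vanishes because a likelihood ratio can be evaluated at each sample point. A general IPM offers none of these, and its adversary may coordinate many points so that their perturbations cancel.

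We show that such coordination is never needed when the robust risk generalizes. Call an attack *linear* if it replaces each point $x$ by a nonnegative measure $K_x$, so that $P_n$ becomes $P_nK=\frac1n\sum_iK_{X_i}$. Informally, we prove

$$\boxed{\ \text{the robust risk generalizes}\iff\text{each }Q\in B(P)\text{ is }PK\text{ for some }K\text{ with }P_nK\text{ nearly in }B(P_n)\ }$$

The implication from right to left is easy, and it contains the three arguments above. The converse is our main result. It fails for an individual pair $(P,Q)$, and its proof uses generalization at auxiliary populations assembled from samples of $P$.

We prove four theorems. The first two give the characterization (Section 3), and the last two concern discriminator sets (Section 4).

▷ **(Theorem 1)** The equivalence above, for every convex uncertainty model. If $n$ samples suffice for generalization, then $O(n^6)$ samples suffice for linear attacks of comparable accuracy.

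▷ **(Theorem 2)** For bounded symmetric IPMs, $O(n^{1+\eta})$ samples suffice. Linear attacks thus determine the exponent of the sample complexity.

▷ **(Theorem 3)** The conditional version of a bounded symmetric IPM generalizes if and only if the IPM is a Wasserstein distance.

▷ **(Theorem 4)** In dimension $p$, the $\beta$-Hölder ball of radius $\epsilon$ needs $O(1)$ samples for constant accuracy if $\beta\le1$, and at least of order $(c/\epsilon)^{p/\beta}$ samples if $1<\beta\le2$.

## 2 Preliminaries

### 2.1 Notation

Let $\Omega$ be any set. We write $\mathscr M$ for the finitely supported nonnegative measures on $\Omega$, $\mathscr P$ for the probability measures among them, and $\|\cdot\|$ for the $\ell_1$ norm. We abbreviate $\mu h=\int h\,d\mu$ and $[n]=\{1,\dots,n\}$. The empirical distribution of an i.i.d. sample $X_1,\dots,X_n\sim P$ is $P_n$. A *loss* is a function $h:\Omega\to[0,1]$.

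We work with finitely supported distributions throughout, and no bound depends on the size of a support. All random objects take finitely many values, so no measurability questions arise.

For a nonempty set $\mathcal F$ of real functions, the IPM and its ball of radius $\epsilon>0$ are
$$d_{\mathcal F}(Q,P)=\sup_{f\in\mathcal F}(Qf-Pf),\qquad B_{\epsilon,\mathcal F}(P)=\{Q\in\mathscr P:d_{\mathcal F}(Q,P)\le\epsilon\}.$$
We call $\mathcal F$ *normalized* if $\mathcal F=-\mathcal F$ and $\sup f-\inf f\le1$ for all $f\in\mathcal F$. Every symmetric and uniformly bounded class is normalized after rescaling. The optimal transport cost for a cost function $c$ is denoted $W_c$.

### 2.2 Background and Related Work

Duality for IPM balls is developed by Husain (2020) and Zhu et al. (2021). Statistical guarantees have been obtained one family at a time:

- for Wasserstein balls, by Lee and Raginsky (2018), Sinha et al. (2018) and Le and Malick (2024);
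- for MMD balls, by Staib and Jegelka (2019) and Zeng and Lam (2022);
- for $f$-divergence balls, by Duchi and Namkoong (2021);
- for transport-regularized divergences, by Birrell and Shen (2026).

Li (2026) considers our distribution-free question within the $f$-divergences, and shows that for some of them no sample size suffices. We know of no earlier structural characterization for general IPMs or convex uncertainty sets.

Two works are closest in spirit. Blanchet et al. (2023) express divergence, Wasserstein and Sinkhorn DRO through one adversary that perturbs both outcomes and likelihoods. Theorem 1 is a statistical converse: every convex model that generalizes has such an adversary, up to a small error. Blanc et al. (2022) compare adversaries that corrupt a sample with adversaries that corrupt a population, for costs closed under mixtures. They recall that a coupling argument lets the first kind imitate the second in the standard noise models, and they study the opposite direction. We show that this coupling argument, with weights allowed, is available whenever such imitation is uniformly possible.

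Work on adversarial examples (Montasser et al., 2019; Montasser, 2026; Hanneke and Shaeiri, 2026) assumes a per-sample adversary and asks which hypothesis classes can be learned. Our question concerns the adversary and arises already for one hypothesis.

The form of our result recalls the theorem that turnstile streaming algorithms can be replaced by linear sketches (Li et al., 2014), though the proofs are unrelated. We use the projection of $U$-statistics of Hoeffding (1948). The overlap calculation in Lemma 2(a) is of the kind used for spread measures (Mossel et al., 2022).

## 3 Generalization of Distributional Robustness

**Definition 1.** A *convex uncertainty model* is a convex set $\mathcal A\subseteq\mathscr P\times\mathscr P$ whose sections $B(P)=\{Q:(P,Q)\in\mathcal A\}$ are nonempty. Its *generalization gap* is
$$\kappa_n=\sup_{P\in\mathscr P}\ \sup_{h:\Omega\to[0,1]}\big(R(h,P)-\mathbb E R(h,P_n)\big).$$
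The model *generalizes* if $\kappa_n\to0$.

Balls of IPMs, transport costs and $f$-divergences are convex uncertainty models, as are their intersections. Convexity of $\mathcal A$ makes $R(h,\cdot)$ concave, so $\kappa_n$ is nonnegative and nonincreasing.

The definition refers to the empirical robust risk, but a standard resampling argument shows that the choice of estimator is immaterial.

**Proposition 1.** *For all $h,P,n,k$ we have $\mathbb E|R(h,P_{nk})-R(h,P)|\le2\kappa_n+k^{-1/2}$. Conversely, suppose that for each loss $h$ some $n$-sample estimator of $R(h,P)$ has expected absolute error at most $\tau$ for all $P$. Then $\kappa_m\le2\tau+n^2/(2m)$ for all $m$.*

We measure how far an attacked sample $\nu\in\mathscr M$ lies from the uncertainty set by
$$\Delta(P,\nu)=\inf_{Q\in B(P)}\|\nu-Q\|.$$
This function is jointly convex, and it is $1$-Lipschitz in $\nu$.

**Definition 2 (Linear attack).** A *linear attack* is a map $K:\Omega\to\mathscr M$. It acts on distributions by $PK=\sum_xP(x)K_x$. The *linearization gap* of a model is
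$$\gamma_n=\sup_{(P,Q)\in\mathcal A}\ \inf_{K:\,PK=Q}\ \mathbb E\,\Delta(P_n,P_nK).$$

The attack gives the point $x$ the weight $\|K_x\|$ and spreads that weight over new locations. It may depend on $P$, $Q$ and $n$, but not on the sample.

**Theorem 1.** *For every convex uncertainty model and all $n,N\ge1$,*
$$2\kappa_N\ \le\ \gamma_N\ \le\ 4\kappa_n+4\left(\frac{n^6}{N}\right)^{1/4}.$$
*In particular, the model generalizes if and only if $\gamma_n\to0$. This applies to $B_{\epsilon,\mathcal F}$ for every $\mathcal F$ and $\epsilon$.*

*Proof sketch (details in the Appendix).* By duality, generalization lets the adversary imitate $Q$ on a block of $n$ points, using the whole block. Draw many blocks and regard their union as a new population. Keep one random point from each block, and apply generalization again to imitate the blocks' joint output using only the kept points. The new attack may still couple different blocks. However, its mean given the blocks is prescribed, and each block hides only $\log_2 n$ bits, namely which point was kept. Its dependence on other blocks therefore averages out over a polynomially larger sample. ∎

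For bounded symmetric IPMs, almost all of the polynomial loss can be removed.

**Theorem 2.** *For all $\eta,\epsilon,\tau\in(0,1]$ there is a constant $C=C(\eta,\epsilon,\tau)$ with the following property. For every set $\Omega$, every normalized $\mathcal F$ and every $n$, the model $B_{\epsilon,\mathcal F}$ satisfies*
$$\gamma_N\le\frac{8}{\eta\epsilon}\,\kappa_n+\tau\qquad\text{for all }N\ge Cn^{1+\eta}.$$

*Proof sketch (details in the Appendix).* We shrink the blocks in about $1/\eta$ stages, thinning the clean and attacked sides in turn. Concentration lets us choose an attack of bounded density at each stage. The number of blocks then grows, up to a logarithm, by the same factor by which their size shrinks. ∎

Let $n_\kappa(\tau)$ and $n_\gamma(\tau)$ be the least sample sizes at which the two gaps are at most $\tau$. Theorems 1 and 2 give
$$n_\kappa(\tau/2)\ \le\ n_\gamma(\tau)\ \le\ C'(\eta,\epsilon,\tau)\; n_\kappa(\eta\epsilon\tau/16)^{1+\eta}.$$

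The familiar uncertainty sets correspond to three special kinds of linear attack.

**(a) Wasserstein distance and Total Variation.** Let $B(P)=\{Q:W_c(P,Q)\le\epsilon\}$, where $c:\Omega^2\to[0,\infty]$ vanishes on the diagonal. Take $K$ to be the Markov kernel of an optimal coupling. This gives $\gamma_n\le3/\sqrt n$ for every cost and radius (Lemma 4).

**(b) MMD and other small classes.** Let $\mathcal F=-\mathcal F$, $Q\in B_{\epsilon,\mathcal F}(P)$ and $t=d_{\mathcal F}(P,P')<\infty$. Then $(\epsilon Q+tP')/(\epsilon+t)\in B_{\epsilon,\mathcal F}(P')$, so
$$\Delta(P',Q)\le2\,d_{\mathcal F}(P,P')/\epsilon.\tag{1}$$
The constant attack $K_x=Q$ thus gives $\gamma_n\le\frac2\epsilon\sup_P\mathbb E\,d_{\mathcal F}(P,P_n)$.

**(c) $f$-divergences.** For $Q\ll P$, importance weighting is the linear attack $K_x=\frac{dQ}{dP}(x)\,\delta_x$.

The linearization gap has a dual description in terms of trained models. A *training rule* assigns a loss $h_S$ to each sample $S=(X_1,\dots,X_n)$, regardless of its order. Define
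$$\underline h(y)=\min_{x\in\operatorname{supp}P}\mathbb E[h_S(y)\mid X_1=x].$$
This is the mean trained loss at $y$ when one training point is chosen as favorably as possible for $y$.

**Proposition 2.** *For every convex uncertainty model,*
$$\gamma_n=2\sup_{P}\ \sup_{\text{training rules}}\big(R(\underline h,P)-\mathbb E R(h_S,P_n)\big).$$

So Theorems 1 and 2 upgrade generalization for fixed losses to generalization for trained losses, at the price of the influence of a single point. For instance, suppose that changing one of $N$ training points changes $h_S$ by at most $b$ in the uniform norm. Then $\underline h\ge\mathbb Eh_S-b$, and
$$R(\mathbb Eh_S,P)\le\mathbb ER(h_S,P_N)+b+\gamma_N/2.$$
The direct argument, which resamples a block of $n$ points, has error $nb+\kappa_n$.

**Example (Theorem 1 does not hold shift by shift).** Let $\Omega=\mathbb N\sqcup\mathbb N^2$ and $\epsilon<1/2$. Let $\mathcal F$ consist of all $f:\mathbb N\to[-\frac12,\frac12]$, extended by $f(x,x')=\frac12(f(x)+f(x'))$. Let $P$ be uniform on $[J]$, with $J$ even and large, and let $Q=P\otimes P$. Then $d_{\mathcal F}(Q,P)=0$.

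The nonlinear attack $P_n\mapsto P_n\otimes P_n$ is admissible, and its mean is within $2/n$ of $Q$. Hence $\mathbb ER(h,P_n)\ge Qh-1/n$ for every fixed loss.

No linear attack imitates $Q$. Indeed, let $h_S$ be the indicator of the unsampled points, extended to pairs by averaging. Then $R(h_S,P_n)\le\epsilon$, while $Q\underline h\to\frac12$ as $J\to\infty$. Thus $\gamma_n\ge1-2\epsilon$ for all $n$.

Theorem 1 now says that generalization must fail at some other shift. It does so at the uniform distribution on $\{(1,2),(3,4),\dots,(J-1,J)\}$. The indicator of these pairs has robust risk $1$ at $P$. At $P_n$ its robust risk is at most $2\epsilon$, unless both members of some pair are sampled.

## 4 Discriminator Sets of GANs

Husain (2020) studies the robust $f$-GAN objective $\sup_{Q\in B_{\epsilon,\mathcal F}(P)}\operatorname{GAN}_{f,\mathcal H}(\mu;Q)$ for a generator $\mu$ and discriminators $\mathcal H$. It equals
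$$\sup_{h\in\mathcal H}\big(R(h,P)-\mu f^\star(h)\big).$$
Suppose the discriminators take values in $[0,1]\subseteq\operatorname{dom}f^\star$. For a fixed $\mu$, the population objective then exceeds the expected training objective by at most $\kappa_n$. Taking $\mathcal H$ to be a singleton shows that this bound is sharp. We study $\kappa_n$ for two common ways of choosing $\mathcal F$. In both cases the lower bounds come from explicit shifts that rely on cancellation between points.

In a conditional GAN, each point carries a context such as a label or a caption, and the discriminator may depend freely on that context. Let $\mathcal F^{\rm ctx}$ consist of the functions $(x,j)\mapsto f_j(x)+b_j$ on $\Omega\times\mathbb N$, with $f_j\in\mathcal F$ and $b_j\in\mathbb R$. Its IPM is infinite unless the context marginals agree. When they agree, it is the average of $d_{\mathcal F}$ between the conditional distributions.

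**Theorem 3.** *Let $\mathcal F$ be normalized, let $c(x,y)=d_{\mathcal F}(\delta_x,\delta_y)$, and let $0<\epsilon<\sup c$. For the model $B_{\epsilon,\mathcal F^{\rm ctx}}$, the following are equivalent:*

1. *$\kappa_n\to0$;*
2. *$d_{\mathcal F}=W_c$ on $\mathscr P\times\mathscr P$;*
3. *$\gamma_n\le3/\sqrt n$ for all $n$.*

There are no intermediate rates. In view of Proposition 1, for any other normalized IPM no estimator can evaluate the conditional robust risk with a sample size independent of the number of contexts.

The second choice is to make the discriminators smoother. Let $\Omega$ be the Euclidean unit ball of $\mathbb R^p$. Let $\mathcal F_\beta$ consist of the restrictions to $\Omega$ of the functions $f:\mathbb R^p\to[-\frac12,\frac12]$ satisfying
$$\begin{cases}|f(x)-f(y)|\le|x-y|^\beta&\text{if }0<\beta\le1,\\ |\nabla f|\le1\ \text{ and }\ |\nabla f(x)-\nabla f(y)|\le|x-y|^{\beta-1}&\text{if }1<\beta\le2.\end{cases}$$

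**Theorem 4.** *Consider the model $B_{\epsilon,\mathcal F_\beta}$. If $0<\beta\le1$, then $\kappa_n\le3/(2\sqrt n)$ for all $p$ and $\epsilon$. If $1<\beta\le2$, there is $L=L(\beta)\ge2$ such that, for all $p$ and all $\epsilon\le(8L)^{-\beta}$,*
$$\kappa_n\ge\frac1{2L}\qquad\text{whenever}\qquad n\le\frac14\big(4L\epsilon^{1/\beta}\big)^{-p}.$$

For $p>2\beta$ the exponent $p/\beta$ is optimal. This follows from (1) and the classical bound $\mathbb E\,d_{\mathcal F_\beta}(P,P_n)\le C_{p,\beta}\,n^{-\beta/p}$, obtained by chaining from the entropy estimate in van der Vaart and Wellner (1996, Theorem 2.7.1). By Proposition 1, every estimator with error $1/(8L)$ also needs exponentially many samples in $p$.

For the ordinary GAN objective, smaller discriminator sets generalize better (Arora et al., 2017; Zhang et al., 2018). For the robust objective, Theorem 4 shows that passing from $\mathcal F_1$ to its subset $\mathcal F_2$ introduces a curse of dimensionality.

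## 5 Conclusion

Every IPM turns distributional robustness into regularization, but only some IPMs carry that robustness from the sample to the population. They are exactly those whose shifts can be imitated by moving and reweighting points separately, and the same holds for every convex uncertainty model. The characterization is distribution-free and concerns all bounded losses. Restricted families of populations or losses may generalize for other reasons. We do not know whether $n^{1+\eta}$ in Theorem 2 can be replaced by $n$.

## Appendix: Proofs of Main Results

For a sequence of measures we write $\bar\mu_M=\frac1M\sum_{t\le M}\mu_t$. Products, minima and inequalities of measures and functions are pointwise. We use three standard facts.

- **Minimax** (Fan, 1953). Let $X$ be compact and convex, and let $Y$ be convex. If a real function $\phi(x,y)$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\max_x\inf_y\phi=\inf_y\max_x\phi$. Below, $X$ is always a product of compact intervals.
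- **Variance of $U$-statistics** (Hoeffding, 1948). The average of a symmetric function $g$ over all $k$-subsets of $m$ i.i.d. variables has variance at most $\frac km\operatorname{Var}g$.
- **Bounded differences** (McDiarmid, 1989). Let $V_1,\dots,V_J$ be functions of $m$ independent variables, each changing by at most $b$ when one variable changes. Each is sub-Gaussian with variance proxy $mb^2/4$, so $\mathbb E\min_jV_j\ge\min_j\mathbb EV_j-b\sqrt{m\log J/2}$.

The first lemma turns a lower bound on robust risks into an attack.

**Lemma 1.** *Let $\tilde P$ be a random element of $\mathscr P$, and let $Q\in\mathscr P$. Suppose that $\mathbb ER(h,\tilde P)\ge Qh-a$ for every loss $h$. Then there is $\tilde Q\in\mathscr P$, a function of $\tilde P$, with $\mathbb E\tilde Q=Q$ and $\mathbb E\Delta(\tilde P,\tilde Q)\le2a$.*

*Proof.* Let $s$ range over the convex set of selections $s=s(\tilde P)\in B(\tilde P)$, and let $h$ range over the losses vanishing outside $\operatorname{supp}Q$. By minimax,
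$$\inf_s\tfrac12\|Q-\mathbb Es\|=\inf_s\max_h\,(Q-\mathbb Es)h=\max_h\big(Qh-\mathbb ER(h,\tilde P)\big)\le a.$$
Given $s$, let $T$ be the Markov kernel of a maximal coupling of $\mathbb Es$ with $Q$. Then $\tilde Q=sT$ has mean $Q$, and
$$\mathbb E\Delta(\tilde P,\tilde Q)\le\mathbb E\|sT-s\|\le2\sum_y(\mathbb Es)(y)\,(1-T_y(y))=\|Q-\mathbb Es\|.$$
The maps $\tilde Q$ with mean $Q$ take values supported in $\operatorname{supp}Q$, so they form a compact set. The infimum of $\mathbb E\Delta(\tilde P,\tilde Q)$ over this set is therefore attained. ∎

The second lemma removes the interaction between blocks.

**Lemma 2.** *Let $Z_t=(A_t,I_t)$ be i.i.d. Let $\mu_t=\mu(Z_t)$ and $\nu_t=\nu(A_t)$ lie in $\mathscr M$, with $\mathbb E\|\nu_t\|=1$. Let $\Phi$ be a jointly convex function of two measures that is $1$-Lipschitz in the second. Suppose that $\sigma=\sigma(Z_1,\dots,Z_M)\in\mathscr M$ satisfies*
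$$\mathbb E[\sigma\mid A_1,\dots,A_M]=\bar\nu_M.$$
*Then there are $\nu'_t=\nu'(Z_t)\in\mathscr M$ with $\mathbb E\nu'_t=\mathbb E\nu_t$ such that, for $N\ge M$,*
$$\mathbb E\Phi(\bar\mu_N,\bar\nu'_N)\le\mathbb E\Phi(\bar\mu_M,\sigma)+\sqrt v$$
*in each of the following cases.*

*(a) $I_t$ is uniform on $[n]$ and independent of $A_t$, and $v=n(e^{nM^2/N}-1)$.*

*(b) $\sigma\le L\bar\nu_M$ for some $L\ge1$, and $v=LM/N$. In this case also $\nu'_t\le L\nu_t$.*

*Proof.* Averaging $\sigma$ over permutations of its arguments preserves the hypotheses and does not increase $\mathbb E\Phi$. So assume $\sigma$ is symmetric. It vanishes wherever $\bar\nu_M$ does. Put $g=\sigma/\bar\nu_M$, with $g=1$ where $\bar\nu_M=0$. At each $y\in\Omega$, the function $g$ is symmetric and nonnegative, and
$$\mathbb E[g\mid A_1,\dots,A_M]=1.\tag{2}$$

Let $G_t$ be the average of $g(Z_T)$ over the $M$-subsets $T\subseteq[N]$ that contain $t$. The average of $\sigma(Z_T)=\frac1M\sum_{t\in T}g(Z_T)\nu_t$ over all $M$-subsets is $\frac1N\sum_tG_t\nu_t$. By convexity,
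$$\mathbb E\Phi\Big(\bar\mu_N,\frac1N\sum_tG_t\nu_t\Big)\le\mathbb E\Phi(\bar\mu_M,\sigma).$$
Set $g_t=\mathbb E[G_t\mid Z_t]$ and $\nu'_t=g_t\nu_t$. By (2), $\mathbb E\nu'_t=\mathbb E\nu_t$. Replacing each $G_t$ by $g_t$ costs at most $\mathbb E\sum_y\nu_1(y)|G_1(y)-g_1(y)|$. Since $\nu_1$ is a function of $A_1$ with mean mass one, it suffices to show at each $y$ that
$$\mathbb E[(G_1-g_1)^2\mid A_1]\le v.$$

*(b)* Given $Z_1$, the variable $G_1$ is a $U$-statistic of order $M-1$ in $N-1$ variables. Its conditional variance is at most $\frac MN\mathbb E[g^2\mid Z_1]$. Since $g\le L$, equation (2) gives $\mathbb E[g^2\mid A_1]\le L$.

*(a)* Let $T$ and $T'$ contain $1$. Put $J=T\cap T'$ and $g_J=\mathbb E[g(Z_T)\mid Z_J]$. By symmetry and conditional independence,
$$\mathbb E\big[(g(Z_T)-g_1)(g(Z_{T'})-g_1)\mid A_1\big]=\mathbb E\big[(g_J-g_1)^2\mid A_1\big].$$
This is zero if $J=\{1\}$, and it is always at most $\mathbb E[g_J^2\mid A_1]$. By (2), for fixed $A_J$ the nonnegative function $g_J$ averages to one over the $n^{|J|}$ values of $I_J$. Hence $g_J\le n^{|J|}$ and $\mathbb E[g_J^2\mid A_1]\le n^{|J|}$.

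For independent uniform $T,T'$ containing $1$,
$$\Pr(|J|=1+k)\le\binom{M-1}k\Big(\frac MN\Big)^k\le\frac{(M^2/N)^k}{k!}.$$
Multiplying by $n^{1+k}$ and summing over $k\ge1$ gives $v$. ∎

### A.1 Proof of Theorem 1

*Lower bound.* Let $(P,Q)\in\mathcal A$, let $PK=Q$, and let $h$ be a loss. Since $|2h-1|\le1$,
$$2R(h,P_N)-1\ge(P_NK)(2h-1)-\Delta(P_N,P_NK).$$
As $\mathbb E[P_NK]=Q$, this gives $2(Qh-\mathbb ER(h,P_N))\le\mathbb E\Delta(P_N,P_NK)$. Hence $2\kappa_N\le\gamma_N$.

*Upper bound.* Put $\theta=(n^6/N)^{1/4}$. The constant attack shows that $\gamma_N\le2$, so we may assume $\theta<1/2$. Let $M=\lceil n^2/\theta\rceil\le2n^2/\theta$. Then $nM^2/N\le4\theta^2/n\le1$, and in particular $M\le N$. Fix $(P,Q)\in\mathcal A$.

**Step 1: blocks.** Let $A=(x_1,\dots,x_n)$ be an i.i.d. sample from $P$, with empirical distribution $P_A$. Lemma 1 gives $\nu(A)\in\mathscr P$ with $\mathbb E\nu(A)=Q$ and $\mathbb E\Delta(P_A,\nu(A))\le2\kappa_n$.

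Take independent copies $A_t$ and independent uniform indices $I_t\in[n]$. Let $X_t$ be entry $I_t$ of $A_t$, and put $\mu_t=\delta_{X_t}$ and $\nu_t=\nu(A_t)$. The $X_t$ are i.i.d. with law $P$.

**Step 2: one point per block.** Condition on $A_1,\dots,A_M$. Put $P'=\frac1M\sum_tP_{A_t}$ and $\delta=\Delta(P',\bar\nu_M)$.

Draw $t_1,\dots,t_n$ independently and uniformly from $[M]$. Given the indices $I_t$, the empirical distribution of $X_{t_1},\dots,X_{t_n}$ has mean $\bar\mu_M$. If we draw a fresh entry of the block whenever a label $t_j$ repeats, these points become an i.i.d. sample from $P'$. A repeat has probability at most $n^2/(2M)$. By concavity and the definition of $\kappa_n$ at $P'$, every loss satisfies
$$\mathbb E[R(h,\bar\mu_M)\mid A_1,\dots,A_M]\ \ge\ R(h,P')-\kappa_n-\frac{n^2}{2M}\ \ge\ \bar\nu_Mh-\frac\delta2-\kappa_n-\frac{n^2}{2M}.$$

Apply Lemma 1 for each value of $(A_1,\dots,A_M)$. This gives $\sigma$ with conditional mean $\bar\nu_M$. Convexity gives $\mathbb E\delta\le2\kappa_n$, so
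$$\mathbb E\Delta(\bar\mu_M,\sigma)\le4\kappa_n+n^2/M\le4\kappa_n+\theta.$$

**Step 3: removing the interaction.** Apply Lemma 2(a) with $\Phi=\Delta$. Since $e^x-1\le2x$ on $[0,1]$, we have $v\le8\theta^2$. As $\bar\mu_N=P_N$,
$$\mathbb E\Delta(P_N,\bar\nu'_N)\le4\kappa_n+4\theta.$$
Define $K_x=\mathbb E[\nu'_1\mid X_1=x]$ on $\operatorname{supp}P$, and arbitrarily elsewhere. Then $PK=Q$ and $\mathbb E[\bar\nu'_N\mid X_1,\dots,X_N]=P_NK$. Jensen's inequality completes the proof. ∎

### A.2 Proof of Theorem 2

Here $\mathcal A$ is symmetric. For $\mu,\nu\in\mathscr M$ and a loss $h$, define
$$D(\mu,\nu)=\inf_{(P',Q')\in\mathcal A}\big(\|\mu-P'\|+\|\nu-Q'\|\big),\qquad \tilde R(h,\mu)=\sup_{(P',Q')\in\mathcal A}\big(Q'h-\tfrac12\|\mu-P'\|\big).$$
The function $D$ is symmetric, jointly convex and $1$-Lipschitz in each argument. The function $\tilde R$ is concave and $\frac12$-Lipschitz in $\mu$, and $1$-Lipschitz in $h$ for the uniform norm. It satisfies $\tilde R(h,P)\ge R(h,P)$ for $P\in\mathscr P$.

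Since $d_{\mathcal F}(P,P')\le\frac12\|P-P'\|$ and $\epsilon\le1$, inequality (1) gives
$$D(P,\nu)\le\Delta(P,\nu)\le D(P,\nu)/\epsilon\qquad(P\in\mathscr P).\tag{3}$$

For positive integers $M,k,W$, an *$(M,k,W,\delta)$-scheme for $(P,Q)$* is a random pair $(\mu,\nu)\in\mathscr M^2$ such that:

- $\mathbb E\mu=P$ and $\mathbb E\nu=Q$;
- $\|\mu\|,\|\nu\|\le W$, and every atom of $\nu$ has mass at least $1/k$;
- the averages of $M$ independent copies satisfy $\mathbb ED(\bar\mu_M,\bar\nu_M)\le\delta$.

By averaging over $M$-subsets, the last property persists when $M$ increases.

A *slot* drawn from $\mu$ is a random measure $\xi$ that equals $\delta_x$ with probability $\mu(x)/W$ and is zero otherwise.

**Lemma 3.** *Let $1/\alpha\ge2$ be an integer and let $n\ge\alpha^{-2}$. Let $(\mu,\nu)$ be an $(M,k,W,\delta)$-scheme for $(P,Q)$. Suppose the positive integers $k'\le k$ and $M'$ satisfy*
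$$Mk'\ge\frac{W^2n}\alpha,\qquad M'\ge\frac{MW(L+1)}{\alpha^2},\qquad\text{where }L=\frac{W^2}{\alpha^3}\,\frac k{k'}\log\Big(1+\frac{WMk}\alpha\Big).$$
*Let $\mu'=\frac W{k'}\sum_{j\le k'}\xi_j$, where the $\xi_j$ are conditionally independent slots drawn from $\mu$. Then there is $\nu'$ such that $(\nu',\mu')$ is an $(M',k',2W/\alpha,\ \delta+2\kappa_n+12\alpha)$-scheme for $(Q,P)$.*

*Proof.* Note that $L\ge1$. In Steps 1 and 2 we condition on $M$ copies $A_t=(\mu_t,\nu_t)$. Write $\bar\mu,\bar\nu$ for their averages, and put $\delta_0=D(\bar\mu,\bar\nu)$. There are $m=Mk'$ independent slots, and $\tilde\mu:=\bar\mu'_M$ is $W/m$ times their sum.

**Step 1: a fixed loss.** We claim that every loss satisfies
$$\mathbb E\tilde R(h,\tilde\mu)\ge\bar\nu h-a,\qquad a:=\tfrac12(\delta_0+\|\bar\nu\|-1)+\kappa_n+\alpha.\tag{4}$$
Pick $nW$ of the slots uniformly with replacement, and let $\zeta$ be their sum divided by $n$. Given the slots, $\zeta$ has mean $\tilde\mu$. So $\mathbb E\tilde R(h,\tilde\mu)\ge\mathbb E\tilde R(h,\zeta)$.

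Fix $(P',Q')\in\mathcal A$ and modify $\zeta$ three times.

1. Replace each repeated pick by an independent copy of the same slot. There are at most $(nW)^2/(2m)$ repeats on average, so the expected change in norm is at most $nW^2/m\le\alpha$. The picks are now i.i.d. slots drawn from $\bar\mu$.
2. Couple them maximally with i.i.d. slots drawn from $P'$. The expected change is at most $\|\bar\mu-P'\|$.
3. The number $b$ of nonzero picks is now binomial with mean $n$. Delete points, or add independent points from $P'$, until there are exactly $n$. The expected change is $\mathbb E|b-n|/n\le n^{-1/2}\le\alpha$.

The result is distributed as $P'_n$. Therefore
$$\mathbb E\tilde R(h,\tilde\mu)\ge Q'h-\kappa_n-\alpha-\tfrac12\|\bar\mu-P'\|.$$
Also,
$$Q'h\ge\bar\nu h-\|(\bar\nu-Q')_+\|=\bar\nu h-\tfrac12\big(\|\bar\nu-Q'\|+\|\bar\nu\|-1\big).$$
Optimizing over $(P',Q')$ proves (4).

**Step 2: an attack of bounded density.** Let $Y=\operatorname{supp}\bar\nu$. Each atom of $\bar\nu$ has mass at least $1/(Mk)$, so $|Y|\le WMk$. For a loss $h$ vanishing outside $Y$, define
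$$\Psi(h)=\sup_{(P',Q')\in\mathcal A}\Big(\min(Q',L\bar\nu)\,h-\tfrac12\|\tilde\mu-P'\|\Big)=\min_{0\le u\le h}\big(\tilde R(h-u,\tilde\mu)+L\bar\nu u\big).$$
The equality follows from minimax and the identity
$$\min(Q',L\bar\nu)h=\min_{0\le u\le h}\big(Q'(h-u)+L\bar\nu u\big).$$

Comparison with $u=0$ shows that a minimizer has $L\bar\nu u\le1$. Rounding it down to multiples of $\alpha$ gives
$$\Psi(h)\ge\min_{u\in\mathcal U}V_u-\alpha,\qquad V_u=\tilde R(h-u,\tilde\mu)+\bar\nu u,$$
where $\mathcal U$ is the set of $\alpha\mathbb Z$-valued $u$ with $0\le u\le h$ and $L\bar\nu u\le1$. Each such $u$ has at most $Mk/(\alpha L)$ nonzero coordinates. Hence
$$\log|\mathcal U|\le\frac{Mk}{\alpha L}\log\Big(1+\frac{WMk}\alpha\Big)=\frac{\alpha^2m}{W^2}.$$
By (4), $\mathbb EV_u\ge\bar\nu h-a$. Changing one slot changes $V_u$ by at most $W/m$. The bounded differences inequality now gives
$$\mathbb E\Psi(h)\ge\bar\nu h-a-2\alpha.\tag{5}$$

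Let $(P',Q')\in\mathcal A$ now be a selection depending on the slots, and put $\sigma_0=\min(Q',L\bar\nu)$. The expression
$$(\bar\nu-\mathbb E\sigma_0)h+\tfrac12\mathbb E\|\tilde\mu-P'\|$$
is linear in $h$ and convex in the selection. By (5) and minimax, some selection satisfies
$$\|\rho\|+\tfrac12\mathbb E\|\tilde\mu-P'\|\le a+3\alpha,\qquad\rho:=(\bar\nu-\mathbb E\sigma_0)_+.$$

Put $\vartheta=\min(1,\bar\nu/\mathbb E\sigma_0)$, with $\vartheta=1$ where the denominator vanishes, and let $\sigma=\vartheta\sigma_0+\rho$. Then $\mathbb E\sigma=\bar\nu$ and $\sigma\le(L+1)\bar\nu$. Since $\vartheta\sigma_0\le Q'$ and $\mathbb E\|\vartheta\sigma_0\|=\|\bar\nu\|-\|\rho\|$,
$$\mathbb E\|\sigma-Q'\|\le1-\|\bar\nu\|+2\|\rho\|.$$
It follows that
$$\mathbb ED(\tilde\mu,\sigma)\le2(a+3\alpha)+1-\|\bar\nu\|=\delta_0+2\kappa_n+8\alpha.$$

**Step 3: removing the interaction.** Remove the conditioning, so that $\mathbb E\delta_0\le\delta$. Apply Lemma 2(b) with $\Phi=D$, with $I_t$ the slots of copy $t$, and with first components $\mu'_t$. This gives $\nu''\le(L+1)\nu$ with mean $Q$ and
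$$\mathbb ED(\bar\mu'_{M'},\bar\nu''_{M'})\le\delta+2\kappa_n+9\alpha.$$

**Step 4: restoring the mass bound.** Call a copy *heavy* if $\|\nu''\|>W/\alpha$. This has probability $\pi\le\alpha/W$. If $\pi=0$, take $\nu'=\nu''$. Otherwise let $(\mu^H,\nu^H)$ be the mean of $(\mu',\nu'')$ given that it is heavy, and put
$$\nu'=\nu''\,\mathbf 1\{\text{not heavy}\}+\pi\nu^H.$$
Then $\mathbb E\nu'=Q$. Since $\pi\|\nu^H\|\le1$, we have $\|\nu'\|\le2W/\alpha$.

Condition on which of the $M'$ copies are heavy and on the values of the others. By Jensen's inequality, replacing each heavy copy by $(\mu^H,\nu^H)$ does not increase $\mathbb ED$. Undoing this replacement in the first component costs at most $2W\pi\le2\alpha$.

If $b$ copies are heavy, the second component differs from $\bar\nu'_{M'}$ by $(b/M'-\pi)\nu^H$. The expected norm of this difference is at most
$$\sqrt{\pi\|\nu^H\|^2/M'}\le\sqrt{W(L+1)/M'}\le\alpha.$$
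So $\mathbb ED(\bar\mu'_{M'},\bar\nu'_{M'})\le\delta+2\kappa_n+12\alpha$.

Finally, $\mu'$ has mean $P$, mass at most $W$, and atoms of mass at least $1/k'$. As $D$ is symmetric, $(\nu',\mu')$ is the required scheme. ∎

We now prove the theorem. Let $r$ be the least even integer greater than $1/\eta$, so that $r+1\le4/\eta$. Choose an integer $1/\alpha$ with $(12r+1)\alpha\le\epsilon\tau$. Put
$$q=\max(\lceil n^{1/r}\rceil,1/\alpha),\qquad n'=q^r.$$
Then $n'\ge\alpha^{-2}$ and $\kappa_{n'}\le\kappa_n$. For $0\le j\le r$, set
$$k_j=q^{r-j},\qquad W_j=(2/\alpha)^j,\qquad M_j=(\lambda q)^{j+1},$$
where $\lambda=\lceil C_0\log q\rceil$. If $C_0=C_0(r,\alpha)$ is large enough, then for every $q\ge2$,
$$\lambda\ge2W_r^3\alpha^{-5}\log\big(1+W_r(\lambda q)^{r+1}/\alpha\big).$$
This implies both conditions of Lemma 3, with sample size $n'$, for each passage from $j$ to $j+1$. Indeed, $M_jk_{j+1}=\lambda^{j+1}n'$, $k_j/k_{j+1}=q$ and $M_{j+1}/M_j=\lambda q$.

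Fix $(P,Q)\in\mathcal A$ and apply Lemma 1 to $P_{n'}$. By (3) and convexity, $(\tilde Q,P_{n'})$ is an $(M_0,k_0,1,2\kappa_n)$-scheme for $(Q,P)$. Apply Lemma 3 a total of $r$ times. Since $r$ is even and $k_r=1$, we obtain an $(M_r,1,W_r,\delta)$-scheme $(\nu,W\xi)$ for $(Q,P)$, where
$$W=W_{r-1},\qquad\delta=2(r+1)\kappa_n+12r\alpha.$$
Here $\xi$ equals $\delta_x$ with probability $P(x)/W$ and is zero otherwise.

By Jensen's inequality we may replace $\nu$ by its conditional mean given $\xi$. Call this mean $\nu_x$ when $\xi=\delta_x$, and $\nu_\varnothing$ when $\xi=0$. Define
$$K_x=\frac{\nu_x+(W-1)\nu_\varnothing}W,\qquad\text{so that }PK=\mathbb E\nu=Q.$$

Let $N\ge\max(M_r,25\alpha^{-4})$ and take $NW$ copies of the scheme. Their average is distributed as
$$\Big(\frac1{NW}\Big[\sum_{i\le b}\nu_{X_i}+(NW-b)\nu_\varnothing\Big],\ \frac1N\sum_{i\le b}\delta_{X_i}\Big),$$
where $b$ is binomial with mean $N$ and the $X_i$ are i.i.d. from $P$, independent of $b$.

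At $b=N$ this pair is $(P_NK,P_N)$. Changing $b$ by one moves it by at most $5/(\alpha N)$, and $\mathbb E|b-N|\le\sqrt N$. Hence $\mathbb ED(P_N,P_NK)\le\delta+\alpha$. By (3),
$$\gamma_N\le\frac{2(r+1)\kappa_n+(12r+1)\alpha}\epsilon\le\frac8{\eta\epsilon}\kappa_n+\tau.$$
Finally, $M_r=O\big(n^{1+1/r}\log^{r+1}(2n)\big)=O(n^{1+\eta})$, with constants depending only on $\eta,\epsilon,\tau$. ∎

### A.3 Proof of Propositions 1 and 2

*Proposition 1.* Split the sample into $k$ blocks of size $n$. By concavity, $R(h,P_{nk})$ is at least the average of the $k$ block values. That average has mean at least $R(h,P)-\kappa_n$ and standard deviation at most $1/(2\sqrt k)$. Since $\mathbb ER(h,P_{nk})\le R(h,P)$,
$$\mathbb E|R(h,P_{nk})-R(h,P)|\le2\,\mathbb E\big(R(h,P)-R(h,P_{nk})\big)_+\le2\kappa_n+k^{-1/2}.$$

For the converse, clip the estimator to $[0,1]$ and run it on $n$ draws with replacement from an $m$-sample of $P$. These draws are i.i.d. from $P_m$, so its mean is at most $\mathbb ER(h,P_m)+\tau$. They can also be coupled to agree with an i.i.d. sample from $P$, except with probability $n^2/(2m)$. So its mean is at least $R(h,P)-\tau-n^2/(2m)$. ∎

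*Proposition 2.* By minimax, $\Delta(P,\nu)=\max_{|h|\le1}(\nu h-R(h,P))$. Fix $(P,Q)\in\mathcal A$. A second application of minimax, over training rules with values in $[-1,1]$, gives
$$\inf_{PK=Q}\mathbb E\Delta(P_n,P_nK)=\max_{(h_S)}\Big(\inf_{PK=Q}\sum_{x,y}P(x)K_x(y)\,\mathbb E[h_S(y)\mid X_1=x]-\mathbb ER(h_S,P_n)\Big).$$
The numbers $P(x)K_x(y)$, for $x\in\operatorname{supp}P$, form an arbitrary nonnegative matrix with column sums $Q(y)$. So the inner infimum is $Q\underline h$. Take the supremum over $(P,Q)$ and rescale $[-1,1]$ to $[0,1]$. ∎

### A.4 Proof of Theorem 3

**Lemma 4.** *If $c:\Omega^2\to[0,\infty]$ vanishes on the diagonal, then the model $B(P)=\{Q:W_c(P,Q)\le\epsilon\}$ has $\gamma_n\le3/\sqrt n$.*

*Proof.* Let $K$ be the Markov kernel of an optimal coupling of $P$ and $Q$. Put $k(x)=\sum_yK_x(y)c(x,y)$, so that $Pk\le\epsilon$. Let
$$V=\sup_t\big(P_n(k>t)-P(k>t)\big)\in[0,1].$$
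Write $P_n=\mu_1+\mu_2$, where $\mu_1$ has mass $V$ and carries the largest values of $k$. Then $\mu_2(k>t)\le P(k>t)$ for all $t$, so $\mu_2k\le\epsilon$. Hence $\mu_1+\mu_2K\in B(P_n)$ and $\Delta(P_n,P_nK)\le2V$.

The inequality $\Pr(V>t)\le2e^{-2nt^2}$ (Massart, 1990) gives $2\mathbb EV\le\sqrt{2\pi/n}\le3/\sqrt n$. ∎

Statement 2 implies statement 3 by Lemma 4, applied to the cost that equals $c$ within a context and is infinite between contexts. Statement 3 implies statement 1 by Theorem 1.

Assume statement 1, and write $d=d_{\mathcal F}$. For a finite nonempty $E\subseteq\Omega$ and $u:E\to\mathbb R$, let
$$\psi(x)=\max_{\nu\in\mathscr P,\ \operatorname{supp}\nu\subseteq E}\big(\nu u-d(\nu,\delta_x)\big).$$
We claim that, for all $P\in\mathscr P$ and all $Q\in\mathscr P$ supported in $E$,
$$Qu-d(Q,P)\le P\psi.\tag{6}$$

Choose $x_0,y_0$ with $c(x_0,y_0)>\epsilon$. Consider three types $(P^i,Q^i,E^i,u^i)$, with associated functions $\psi^i$:
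$$(P,Q,E,u),\qquad(\delta_{x_0},\delta_{y_0},\{y_0\},0),\qquad(\delta_{y_0},\delta_{y_0},\{y_0\},0).$$
Taking $w_1>0$ small, we can choose a probability vector $w$ with $\sum_iw_i\,d(Q^i,P^i)=\epsilon$.

Give type $i$ a total of $J$ contexts, each of mass $w_i/J$ and with conditional law $P^i$. Call the resulting population $\mathbf P$. Choose $\lambda>0$ with $\lambda(1+\max|u|)\le\frac12$. In a context of type $i$, let the loss $h$ be given by $h^i=\frac12+\lambda u^i$ on $E^i$ and by zero elsewhere. Replacing each $P^i$ by $Q^i$ is an admissible shift, so
$$R(h,\mathbf P)\ge\tfrac12+\lambda\sum_iw_iQ^iu^i.$$

For every $\nu\in\mathscr P$ and $x\in\Omega$,
$$\nu h^i-\lambda d(\nu,\delta_x)\le\tfrac12+\lambda\psi^i(x).$$
Indeed, moving mass $t$ of $\nu$ from outside $E^i$ into $E^i$ raises $\nu h^i$ by at least $\lambda t$, and raises $d(\nu,\delta_x)$ by at most $t$.

As $J\to\infty$, the $n$ sample points lie in distinct contexts with probability tending to one. On that event, an admissible shift replaces each $\delta_{X_l}$ by some $\nu_l\in\mathscr P$, with $\frac1n\sum_ld(\nu_l,\delta_{X_l})\le\epsilon$. Writing $i_l$ for the type of point $l$, we get
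$$R(h,\mathbf P_n)\le\tfrac12+\lambda\epsilon+\frac\lambda n\sum_l\psi^{i_l}(X_l).$$
Taking expectations and letting $J\to\infty$,
$$\kappa_n\ge\lambda\sum_iw_i\big(Q^iu^i-d(Q^i,P^i)-P^i\psi^i\big).$$
The terms $i=2,3$ vanish, and $\lambda w_1$ does not depend on $n$. Letting $n\to\infty$ proves (6).

Now apply (6) with $E=\{x\}$, $u=0$ and $P=\nu$. By symmetry of $d$, this gives $d(\nu,\delta_x)\ge\sum_y\nu(y)c(x,y)$ for all $\nu$ and $x$.

Consequently, if $u$ is $1$-Lipschitz for $c$ on $\Omega$ and $E=\operatorname{supp}Q$, then $\psi\le u$. So (6) gives $Qu-Pu\le d(Q,P)$, and Kantorovich–Rubinstein duality yields $W_c\le d$. The reverse inequality holds because every $f\in\mathcal F$ is $1$-Lipschitz for $c$. ∎

### A.5 Proof of Theorem 4

For $\beta\le1$ we have $d_{\mathcal F_\beta}=W_c$ with $c(x,y)=\min(1,|x-y|^\beta)$. Lemma 4 and Theorem 1 give the claim.

Let $1<\beta\le2$. Fix a unit vector $e$ and a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Put $\psi(v)=-\langle v,e\rangle\chi(|v|)$. Then $|\psi|\le1$. Moreover $|\nabla\psi|$ and $\|\nabla^2\psi\|_{\rm op}$ are bounded by a constant $C$ independent of $p$.

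Choose $L\ge2$ with $8CL^{1-\beta}\le1$. Set $s=\epsilon^{1/\beta}$ and $\rho=Ls\le\frac18$. Let $z_1,\dots,z_J$ be a maximal $2\rho$-separated subset of the ball of radius $\frac12$. Comparing volumes gives $J\ge(4\rho)^{-p}$.

**The population.** Let $P$ be uniform on the points $z_j\pm se$, and let $Q$ be uniform on the $z_j$. The first-order terms cancel in Taylor's formula, so $d_{\mathcal F_\beta}(Q,P)\le s^\beta=\epsilon$. The Lipschitz loss
$$h(x)=1-\sum_j\big|\psi((x-z_j)/\rho)\big|$$
equals one at every $z_j$. Hence $R(h,P)=1$.

**The discriminators.** For signs $\omega\in\{\pm1\}^J$, let
$$f_\omega(x)=4\epsilon L\sum_j\omega_j\,\psi\big((x-z_j)/\rho\big).$$
The supports of the summands have disjoint interiors. So $|f_\omega|\le4\epsilon L\le\frac12$ and $|\nabla f_\omega|\le4Cs^{\beta-1}\le1$. Also,
$$|\nabla f_\omega(x)-\nabla f_\omega(y)|\le4Cs^{\beta-1}\min\big(2,|x-y|/\rho\big)\le8CL^{1-\beta}|x-y|^{\beta-1}.$$
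Thus $f_\omega\in\mathcal F_\beta$. The function $u_\omega=1+f_\omega/(4\epsilon L)$ dominates $h$, so
$$R(h,P_n)\le P_nu_\omega+\frac1{4L}.$$

**The sample.** We have $u_\omega(z_j\pm se)=1\mp\omega_j/L$. Choose $\omega_j$ to be the more frequently sampled side of $z_j$. Then $P_nu_\omega\le1-\phi/L$, where $\phi$ is the fraction of sample points that share their center with no other sample point.

If $n\le J/4$, then $\mathbb E\phi\ge1-n/J\ge\frac34$. Therefore $\mathbb ER(h,P_n)\le1-\frac1{2L}$, and $\kappa_n\ge\frac1{2L}$. ∎
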